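# A Short Proof of the Minimax Lower Bound for PCA under Non-interactive Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the lower bound of Wang and Xu for $k$-dimensional Principal Component Analysis (PCA) in $\mathbb R^p$ under non-interactive $\epsilon$-local differential privacy. The proof consists of one integration by parts and one application of the Cauchy–Schwarz inequality. For $n$ samples from a spiked Gaussian with effective noise variance $\sigma^2$, it shows that the minimax squared subspace distance is at least
$$\frac{d^2}{2pd+n(e^\epsilon-1)^2/\sigma^2},\qquad d=k(p-k).$$
This contains their bound $\Omega(\sigma^2kp/(n\epsilon^2))$ throughout its stated range: $p/4\le k\le 3p/4$, $\epsilon\le 1/2$ and $n\epsilon^2=\Omega(\sigma^2\min\{k,p-k\})$. Adding a standard Fano argument, we also recover their lower bound for row sparse PCA.

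## 1 Introduction

PCA estimates the subspace along which a distribution varies most. When the records are sensitive and the analyst is not trusted, each user can randomize their record before sending it. This is the local model of differential privacy. A protocol is non-interactive if each message depends on its sender's record alone.

The main theorem of [Wang and Xu, 2019], their Theorem 1, is a lower bound on the error of PCA in this model. Bounds of this kind are usually assembled from a packing of the Grassmann manifold, a divergence calculation, a contraction inequality for private channels, and Fano's inequality. In this paper we ask the following question.

**Can the limits of locally private PCA be proved by a direct calculation?**

Our contributions are as follows.

1. We prove their Theorem 1 by computing one correlation between the estimator and the data. Rotating two eigenvectors expresses this correlation exactly in terms of the risk, and privacy bounds it from above. The whole argument is in Section 4.3. It uses no packing, information divergence or minimax lemma, and it gives an explicit bound for all $1\le k<p$, $n$ and $\epsilon$. We read their class of distributions with two misprints corrected (Section 4.1).

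2. We show that the resulting bound has the right order on our Gaussian family when $\sigma^2=2$, $p/4\le k\le 3p/4$ and $\epsilon\le1/2$. There the minimax risk is $\Theta(\min\{p,\,p^4/(n\epsilon^2)\})$. We also explain why the upper bound printed in their Theorem 2 needs a correction.

3. For sparsity $3k\le s\le p$ and $\epsilon\le 1/2$, we prove the lower bound $\Omega(\min\{1,\sigma^2s(k+\log p)/(n\epsilon^2)\})$, which contains their Theorem 3.

Only the first item is needed for the main theorem.

## 2 Related Work

Without privacy, the minimax rates for principal subspaces were obtained by metric entropy arguments [Cai *et al.*, 2013; Vu and Lei, 2013]. The contraction inequality that transfers such arguments to the local model is due to [Duchi *et al.*, 2013]. The conference paper of Wang and Xu prints no proofs, and we have not examined those in its journal version [Wang and Xu, 2020]. We therefore compare with this standard route and with the works below.

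The two closest works each supply one of our ideas. Wahl [2021] proves non-private lower bounds using the uniform prior on the orthogonal group and rotations of pairs of eigenvectors. He reduces to equivariant estimators and derives a van Trees inequality from a limit of $\chi^2$-divergences. This requires an equivariant model, and a privacy mechanism can destroy equivariance. Our Lemma 1 replaces these steps by an exact identity that holds for every estimator. Barnes *et al.* [2020, Proposition 2] bound the conditional mean of the score given a private message. That bound is the core of our Lemma 2, where we reprove it. Estimating a correlation with the score from both sides is the pattern of fingerprinting and the score attack [Bun *et al.*, 2014; Cai *et al.*, 2023].

Li *et al.* [2024] give lower bounds for federated $(\epsilon,\delta)$-private PCA through a matrix van Trees inequality. With one record per client, their rate has the order $\sigma^2k^2p^2/(n\epsilon^2)$, so we do not claim this order as new. Our contribution is the proof, which needs no van Trees inequality, no construction of a prior and no regularity of the mechanism. The recent lower bounds of [Kumar *et al.*, 2026; Feldman *et al.*, 2026] concern rank one PCA in the central model.

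## 3 Preliminaries

### 3.1 Local Differential Privacy

User $i$ holds $X_i\in\mathbb R^p$ and, independently of the other users, releases $Z_i\sim Q_i(\cdot\mid X_i)$. The messages may take values in any measurable space.

**Definition 1.** The mechanism $Q=(Q_1,\dots,Q_n)$ is non-interactively $\epsilon$-locally differentially private ($\epsilon$-LDP) if $Q_i(A\mid x)\le e^\epsilon Q_i(A\mid x')$ for all $i,x,x'$ and all events $A$.

Let $\mu$ be the law of $Z_i$ under any distribution of $X_i$. Averaging the definition over one of the two inputs gives $e^{-\epsilon}\mu(A)\le Q_i(A\mid x)\le e^\epsilon\mu(A)$. Hence
$$|Q_i(A\mid x)-\mu(A)|\le(e^\epsilon-1)\,\mu(A).\tag{1}$$
For $\epsilon\le1/2$ we also use $(e^\epsilon-1)^2\le2\epsilon^2$.

### 3.2 Locally Private $k$-dimensional PCA

Let $X_1,\dots,X_n$ be i.i.d. from a centered distribution $P$ whose covariance $\Sigma$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_p$. Let $\Pi$ be the orthogonal projector onto the top $k$ eigenvectors. An estimator is a rank $k$ orthogonal projector $\hat\Pi$ computed from $Z_1,\dots,Z_n$. Its loss is the squared subspace distance
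$$L=\|\sin\Theta\|_F^2=\tfrac12\|\hat\Pi-\Pi\|_F^2=k-\operatorname{Tr}(\hat\Pi\Pi).$$
The private minimax risk of a class $\mathcal P$ is
$$\mathcal M_n^{\rm Nint}(\mathcal P,\epsilon)=\inf_{Q\ \epsilon\text{-LDP}}\ \inf_{\hat\Pi}\ \sup_{P\in\mathcal P}\ \mathbb E L .$$
Our lower bounds concern an average over $P$. They therefore cover randomized estimators too, by conditioning on the extra randomness. We write $\langle A,B\rangle=\operatorname{Tr}(A^TB)$.

## 4 Low Dimensional Case

### 4.1 Class of Distributions

The class $\mathcal P(k,\sigma^2)$ of Wang and Xu consists of the laws of $X=\Sigma^{1/2}\xi$ such that:

- $\xi$ is centered, isotropic and sub-Gaussian;
- $\|X\|_2\le1$ with probability at least $1-e^{-\Omega(p)}$;
- $\lambda_k>\lambda_{k+1}$, and the effective noise variance $\lambda_1\lambda_{k+1}/(\lambda_k-\lambda_{k+1})^2$ is at most $\sigma^2$.

We have corrected two misprints. Firstly, their definition of the effective noise variance omits the square that appears in their theorems. Secondly, they require $\|\xi\|_{\psi_2}\le1$, that is, $\mathbb E\exp\langle\xi,v\rangle^2\le2$ for unit $v$. By Jensen's inequality no isotropic vector satisfies this. We take the constant to be any one that admits the standard Gaussian, such as $\sqrt{8/3}$.

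Put $\lambda=1/(5p)$, and let $\lambda'\in(0,\lambda)$ solve $\lambda\lambda'/(\lambda-\lambda')^2=\sigma^2$. For an orthogonal matrix $U$ with columns $u_1,\dots,u_p$, define
$$\Pi_U=\sum_{a\le k}u_au_a^T,\qquad P_U=\mathcal N\big(0,\ \lambda\Pi_U+\lambda'(I-\Pi_U)\big).\tag{2}$$
Under $P_U$, a Chernoff bound gives
$$\Pr(\|X\|_2>1)\le\Pr(\chi_p^2>5p)\le5^{p/2}e^{-2p}\le e^{-p}.$$
Thus the family $\mathcal G(k,\sigma^2)=\{P_U\}$ lies in $\mathcal P(k,\sigma^2)$, and its effective noise variance is exactly $\sigma^2$.

### 4.2 Main Results

**Theorem 1.** Let $1\le k<p$, $n\ge1$ and $\sigma,\epsilon>0$, and put $d=k(p-k)$. Then
$$\mathcal M_n^{\rm Nint}(\mathcal P(k,\sigma^2),\epsilon)\ \ge\ \mathcal M_n^{\rm Nint}(\mathcal G(k,\sigma^2),\epsilon)\ \ge\ \frac{d^2}{2pd+n(e^\epsilon-1)^2/\sigma^2}.\tag{3}$$
In particular, suppose that $p/4\le k\le3p/4$, $\epsilon\le1/2$ and $n\epsilon^2\ge c\,\sigma^2\min\{k,p-k\}$ for some $c>0$. Then
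$$\mathcal M_n^{\rm Nint}(\mathcal P(k,\sigma^2),\epsilon)\ \ge\ \frac{c}{32+8c}\cdot\frac{\sigma^2kp}{n\epsilon^2}.\tag{4}$$

**Remark 1.** Inequality (4) is Theorem 1 of [Wang and Xu, 2019]. They write $\lambda_1\lambda_{k+1}/(\lambda_k-\lambda_{k+1})^2$ in place of $\sigma^2$. This ratio is at most $\sigma^2$ on the class and equals $\sigma^2$ on our family. In the range of (4), once $n\epsilon^2\ge\sigma^2pd$, the bound (3) is larger than (4) by a factor of order $kp$.

The next result shows that this extra factor is the right one in a basic case.

**Theorem 2.** For $\epsilon\le1$ there is a non-interactive $\epsilon$-LDP protocol such that, for every centered $P$ with $\|X\|_2\le1$ almost surely and $\lambda_k>\lambda_{k+1}$,
$$\mathbb EL\le\frac{9\pi\,p^2}{(\lambda_k-\lambda_{k+1})^2\,n\epsilon^2}.$$
On $\mathcal G(k,2)$ the same protocol has risk $O(p^4/(n\epsilon^2))$. Consequently, for $p/4\le k\le3p/4$ and $\epsilon\le1/2$,
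$$\mathcal M_n^{\rm Nint}(\mathcal G(k,2),\epsilon)=\Theta\big(\min\{p,\ p^4/(n\epsilon^2)\}\big).$$

**Remark 2.** Theorem 2 of [Wang and Xu, 2019] concerns an $(\epsilon,\delta)$-private algorithm that adds Gaussian noise of fixed variance to each $X_iX_i^T$. It states an error bound of order $\lambda_1^2kp\log(1/\delta)/((\lambda_k-\lambda_{k+1})^2n\epsilon^2)$, which cannot hold as printed. Multiply the data by a factor tending to zero. The stated bound does not change, while the output converges in law to the top eigenspace of pure noise. That limit does not depend on $n$ and almost surely differs from the target, yet the bound tends to zero as $n$ grows. For $k\ge p/4$, our Theorem 2 gives their rate without the factor $\lambda_1^2$, in expectation and with $\delta=0$.

### 4.3 Proof of Theorem 1

Fix an $\epsilon$-LDP mechanism and an estimator $\hat\Pi$. Draw $U$ from the uniform (Haar) distribution on the orthogonal group, and draw the data from $P_U$. It suffices to bound the average risk $R=\mathbb EL$ from below.

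Let $H=U^T\hat\Pi U$, which is again a rank $k$ orthogonal projector. Define two $k\times(p-k)$ matrices, indexed by $a\le k<b$:
$$B_{ab}=H_{ab}=u_a^T\hat\Pi u_b,\qquad S_{ab}(x)=\frac{(u_a^Tx)(u_b^Tx)}{\sqrt{\lambda\lambda'}}.$$
Write $S_i=S(X_i)$. Since $\operatorname{Tr}H=k$ and $H=H^T=H^2$, we have
$$L=k-\sum_{a\le k}H_{aa}=\sum_{b>k}H_{bb},\qquad \|B\|_F^2\le\sum_{b>k}(H^2)_{bb}=L.\tag{5}$$
The first lemma computes the correlation between $B$ and the data. It does not use privacy.

**Lemma 1.** $\ \mathbb E\big\langle B,\sum_iS_i\big\rangle=\sigma\,(d-pR)$.

*Proof.* Fix $a\le k<b$. Rotate the columns $u_a,u_b$ by an angle $\theta$ in their plane, and let $D$ denote the derivative at $\theta=0$, so that $Du_a=u_b$ and $Du_b=-u_a$. The rotation preserves the law of $U$. Hence $\int DF\,dU=0$ for every smooth function $F$ of $U$.

Up to a factor that does not depend on $U$, the density $f_U(x)$ of $P_U$ is $\exp\big(\frac{\lambda-\lambda'}{2\lambda\lambda'}\sum_{j\le k}(u_j^Tx)^2\big)$. So for fixed $x$ and fixed $\hat\Pi$,
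$$D\log f_U(x)=S_{ab}(x)/\sigma,\qquad DH_{ab}=H_{bb}-H_{aa}.$$
Taking $F=H_{ab}\prod_if_U(x_i)$, with $x_1,\dots,x_n$ and $\hat\Pi$ fixed, gives
$$\int\Big(H_{bb}-H_{aa}+\frac1\sigma H_{ab}\sum_iS_{ab}(x_i)\Big)\prod_if_U(x_i)\,dU=0.$$
Integrate over the law of $\hat\Pi$ given $x_1,\dots,x_n$, which does not involve $U$, and then over $x_1,\dots,x_n$. Fubini's theorem applies because $H$ is bounded and $S_i$ is integrable. We obtain
$$\mathbb E\Big[B_{ab}\sum_iS_{ab}(X_i)\Big]=\sigma\,\mathbb E[H_{aa}-H_{bb}].$$
Now sum over $a\le k<b$. By (5), $\sum_{a,b}(H_{aa}-H_{bb})=(p-k)(k-L)-kL=d-pL$. ∎

The second lemma shows that privacy keeps the same correlation small.

**Lemma 2.** $\ \mathbb E\big\langle B,\sum_iS_i\big\rangle\le(e^\epsilon-1)\sqrt{nR}$.

*Proof.* Fix $U$ until the last step. The entries of $S_i$ are the products $g_ag_b$, $a\le k<b$, of independent standard Gaussians. They are therefore centered and orthonormal. In particular, $\mathbb E|\langle C,S_i\rangle|\le1$ for every fixed matrix $C$ with $\|C\|_F=1$.

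Let $m_i=\mathbb E[S_i\mid Z_i]$, and let $\mu$ be the law of $Z_i$. For such a $C$ and any event $A$, the identity $\mathbb ES_i=0$ and (1) give
$$\mathbb E\big[\langle C,m_i\rangle\mathbf 1_{Z_i\in A}\big]=\mathbb E\big[\langle C,S_i\rangle\,(Q_i(A\mid X_i)-\mu(A))\big]\le(e^\epsilon-1)\,\mu(A).$$
Hence $\langle C,m_i\rangle\le e^\epsilon-1$ almost surely. Letting $C$ run over a countable dense subset of the unit sphere gives $\|m_i\|_F\le e^\epsilon-1$ almost surely.

The pairs $(X_i,Z_i)$ are independent. So $\mathbb E[S_i\mid Z_1,\dots,Z_n]=m_i$, and the $m_i$ are independent and centered. Since $B$ is a function of the messages, the Cauchy–Schwarz inequality and (5) give
$$\mathbb E\Big\langle B,\sum_iS_i\Big\rangle=\mathbb E\Big\langle B,\sum_im_i\Big\rangle\le\Big(\mathbb E\|B\|_F^2\,\sum_i\mathbb E\|m_i\|_F^2\Big)^{1/2}\le(e^\epsilon-1)\sqrt{n\,\mathbb E[L\mid U]}.$$
Average over $U$ and use the concavity of the square root. ∎

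*Proof of Theorem 1.* Put $K=n(e^\epsilon-1)^2/\sigma^2$. The two lemmas give $d-pR\le\sqrt{KR}$. If $pR\ge d$, then (3) is immediate. Otherwise, squaring gives $d^2-2pdR\le KR$, which is (3).

For (4), put $T=n\epsilon^2/\sigma^2$. The hypotheses give $K\le2T$, $p\le4T/c$ and $d\ge kp/4$. Since $d\ge1$,
$$\frac{d^2}{2pd+K}\ge\frac{d}{2p+2T}\ge\frac{c}{32+8c}\cdot\frac{kp}{T}.\qquad∎$$

### 4.4 Proof of Theorem 2

We use a Gaussian variant of the hemisphere mechanism of [Duchi *et al.*, 2013] and take the top eigenspace of the average message, as in [Dwork *et al.*, 2014].

Let $Y(x)=xx^T/\max\{1,\|x\|_2^2\}$, so that $\|Y(x)\|_F\le1$. Let $\gamma$ be the standard Gaussian measure on $p\times p$ matrices. Each user releases a sample from
$$Q(dz\mid x)=\Big(1+\frac\epsilon3\,\|Y(x)\|_F\operatorname{sign}\langle z,Y(x)\rangle\Big)\gamma(dz).$$
This is $\epsilon$-LDP, because $(3+\epsilon)/(3-\epsilon)\le1+\epsilon\le e^\epsilon$. The message has conditional mean $\frac\epsilon3\sqrt{2/\pi}\,Y(x)$, and its expected squared norm is $p^2$. Hence $\hat M=\frac{3\sqrt{\pi/2}}{n\epsilon}\sum_iZ_i$ is unbiased for $M=\mathbb EY(X)$, and
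$$\mathbb E\|\hat M-M\|_F^2\le\frac{9\pi p^2}{2n\epsilon^2}.$$

Let $\hat\Pi$ project onto the top $k$ eigenvectors of $\hat M+\hat M^T$, so that it maximizes $\langle\hat M,\cdot\rangle$ over rank $k$ projectors. Suppose that $\Pi$ projects onto the top $k$ eigenvectors of $M$, with eigengap $\Delta>0$. Then, as in [Vu and Lei, 2013],
$$\Delta L\le\langle M,\Pi-\hat\Pi\rangle\le\langle\hat M-M,\hat\Pi-\Pi\rangle\le\|\hat M-M\|_F\sqrt{2L}.$$
The first inequality is (5), applied in an eigenbasis of $M$. It follows that $\mathbb EL\le9\pi p^2/(\Delta^2n\epsilon^2)$. If $\|X\|_2\le1$ almost surely, then $M=\Sigma$, which proves the first claim.

On $\mathcal G(k,2)$ we have $\lambda'=\lambda/2$. By sign symmetry, $M$ is diagonal in the basis $u_1,\dots,u_p$. For $b>k$ we have $u_b^TMu_b\le\lambda/2$. For $a\le k$, the inequality $1/\max\{1,y\}\ge1-y/4$ for $y\ge0$ gives
$$u_a^TMu_a\ge\lambda-\tfrac14\mathbb E\big[(u_a^TX)^2\|X\|_2^2\big]\ge\lambda-\tfrac14(p+2)\lambda^2\ge0.9\lambda.$$
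Thus $\Delta\ge0.4\lambda=2/(25p)$, which proves the second claim. The last claim follows from (3) and $L\le p$. ∎

## 5 High Dimensional Sparse Case

Let $\mathcal P(s,k,\sigma^2)$ consist of those members of $\mathcal P(k,\sigma^2)$ whose principal subspace is supported on at most $s$ coordinates.

**Theorem 3.** If $3k\le s\le p$ and $\epsilon\le1/2$, then
$$\mathcal M_n^{\rm Nint}(\mathcal P(s,k,\sigma^2),\epsilon)=\Omega\Big(\min\Big\{1,\ \frac{\sigma^2s(k+\log p)}{n\epsilon^2}\Big\}\Big).$$

Theorem 3 of [Wang and Xu, 2019] assumes in addition that $n\epsilon^2\ge C(s-k)\sigma^2(k+\log p)$. The second term in the minimum is then at most $3/(2C)$, so their bound follows.

The first step of the proof repeats Section 4.3. The second is the usual Fano argument [Vu and Lei, 2013; Duchi *et al.*, 2013], for which we claim no novelty.

*Proof.* Put $T=n\epsilon^2/\sigma^2$.

*Step 1: a known support.* In Section 4.3, take $U=U_0\oplus I_{p-s}$ with $U_0$ uniform on the $s\times s$ orthogonal matrices, and restrict $b$ to $k<b\le s$. Lemma 2 is unchanged. Since $\sum_{k<b\le s}H_{bb}\le L$, Lemma 1 becomes $\mathbb E\langle B,\sum_iS_i\rangle\ge\sigma(d'-sR)$, where $d'=k(s-k)\ge2s/3$. As before,
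$$R\ge\frac{d'^2}{2sd'+2T}=\Omega(\min\{1,s^2/T\}).$$
This gives the term $sk$. It also gives the term $s\log p$ when $p\le16s^2$, because then $\log p\le2s$.

*Step 2: an unknown support.* Suppose that $p>16s^2$. Put $r=s-k$ and $N=\lfloor p/s\rfloor$, so that $N\ge\sqrt p\ge12$. Choose $r$ disjoint blocks of $N$ coordinates in $\{k+1,\dots,p\}$. Let $J=(J_1,\dots,J_r)$ consist of one independent uniform index from each block. Set
$$\eta=\min\Big\{\frac12,\frac{r\log N}{8T}\Big\},\qquad v_J=\sqrt{1-\eta}\,e_k+\sqrt{\eta/r}\,\sum_{l=1}^re_{J_l}.$$
Let $P_J\in\mathcal P(s,k,\sigma^2)$ be the Gaussian (2) whose principal subspace is spanned by $e_1,\dots,e_{k-1},v_J$. Let $P_0$ be the one for $e_1,\dots,e_k$. Their covariances have the same spectrum, so
$$\mathrm{KL}(P_J\|P_0)=\tfrac12\operatorname{Tr}\big(\Sigma_0^{-1}(\Sigma_J-\Sigma_0)\big)=\frac{\eta}{2\sigma^2}.$$

Let $\mu_J$ and $\mu_0$ be the corresponding laws of $Z_i$. Integrating (1), with $\mu=\mu_0$, against $P_J-P_0$ shows that $|d\mu_J/d\mu_0-1|\le(e^\epsilon-1)\|P_J-P_0\|_1$. The inequality $\mathrm{KL}\le\chi^2$ and Pinsker's inequality $\|P_J-P_0\|_1^2\le2\,\mathrm{KL}(P_J\|P_0)$ then give $\mathrm{KL}(\mu_J\|\mu_0)\le2\epsilon^2\eta/\sigma^2$. Writing $Z=(Z_1,\dots,Z_n)$ and using the independence of the $J_l$, we obtain
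$$\sum_lI(J_l;Z)\le I(J;Z)\le2T\eta\le\tfrac14r\log N.$$

Let $\hat J_l$ maximize $\hat\Pi_{jk}$ over the indices $j$ in block $l$. Fano's inequality states that
$$\Pr(\hat J_l\ne J_l)\ge1-\frac{I(J_l;Z)+\log2}{\log N}.$$
So the expected number of wrong guesses is at least $r/4$.

Within block $l$, the $k$-th column of the true projector equals $\beta=\sqrt{\eta(1-\eta)/r}$ at $J_l$ and vanishes elsewhere. A wrong guess therefore forces a squared error of at least $\beta^2/2\ge\eta/(4r)$ on these entries. Each of them occurs twice in $\|\hat\Pi-\Pi\|_F^2=2L$. Hence
$$\mathbb EL\ge\eta/16=\Omega(\min\{1,s\log p/T\}).$$
Taking the larger of the bounds from the two steps proves the theorem. ∎
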